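# Faster Algorithms for the p-Centdian Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract:** The p-centdian problem asks for p points on a network that minimize the sum of a weighted center objective and a weighted median objective. For a tree with $n$ nodes, Tamir, Pérez-Brito, and Moreno-Pérez solved it in $O(pn^6)$ time, and in $O(n^p)$ time for fixed $p$. We solve the same problem, with arbitrary nonnegative weights and servers anywhere on the edges, in $O(p^3n^4)$ time for every $p$ and in $O(n^3\log^{4p+8}n)$ time for each fixed $p$. The first bound improves on $O(pn^6)$ whenever $p=o(n)$. The second improves on both earlier bounds for every fixed $p\ge4$. We also show that if, for some $0<\varepsilon<1$, time $O(n^{3-\varepsilon})$ sufficed for every fixed $p$, then weighted Max-$k$-SAT on $\nu$ variables could be solved in $2^{(1-\varepsilon/6)\nu}\,\mathrm{poly}(\nu)$ time for every $k$.

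## 1. INTRODUCTION

A planner who places servers on a network may care about both the total travel of the customers and the travel of the worst served customer. These concerns lead to the p-median and p-center problems, respectively. The centdian criterion of Halpern [6] combines them. On general graphs the resulting problem is NP-hard; see Chen [5] for hardness and approximation results.

On trees, each criterion alone can be optimized quickly. Wang and Zhang [17] solve the weighted p-center problem in $O(n\log n)$ time. The p-median problem takes $O(pn^2)$ time by Tamir [15], and $O(n\log^{p+2}n)$ time for fixed $p$ by Benkoczi and Bhattacharya [2].

The bounds for the combined criterion are much higher. Tamir, Pérez-Brito, and Moreno-Pérez [16] obtained $O(pn^6)$ by solving a restricted median problem, in $O(pn^3)$ time, for each of $O(n^3)$ candidate values of the center objective. They also gave an $O(n^p)$ algorithm for fixed $p$. The later bound of Kalcsics [7] for a related class of continuous ordered median problems also has degree six in $n$. We know of no improvement on [16] for the p-centdian problem.

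To state the problem, let $T=(V,E)$ be a tree with $n$ nodes and positive edge lengths, and let $1\le p\le n$. Write $A(T)$ for the set of all points on its edges, $P(x,y)$ for the path between two points, and $d(x,y)$ for its length. Each node $v$ has weights $u_v,w_v\ge0$. The *p-centdian problem* is to minimize $C(X)+M(X)$ over sets $X\subseteq A(T)$ of at most $p$ points, where

$$C(X)=\max_{v\in V}u_v\,d(v,X),\qquad M(X)=\sum_{v\in V}w_v\,d(v,X).$$

The running times of our algorithms count arithmetic operations and comparisons.

We reduce the number of candidate values to $O(pn^2)$. We then solve each restricted problem in $O(p^2n^2)$ time, or in nearly linear time when $p$ is fixed. The resulting bounds are $O(p^3n^4)$ for all $p$ (Theorem 3.1) and $O(n^3\log^{4p+8}n)$ for fixed $p$ (Theorem 4.4). The first gains a factor of $(n/p)^2$ over $O(pn^6)$.

All three steps rest on one observation. A server that is pulled away from a path by the median weight of its customers must lie in one of the $p$ heaviest branches of that path.

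Finally, Theorem 5.1 shows that an exponent below three, common to all fixed $p$, would give an exponential saving for Max-$k$-SAT that is independent of $k$.

## 2. REDUCING THE p-CENTDIAN PROBLEM TO RESTRICTED PROBLEMS

We use the outer scheme of [16]. For $r\ge0$, let $m(r)$ be the value of the *r-restricted p-median problem*, which minimizes $M(X)$ subject to $|X|\le p$ and $C(X)\le r$. If this problem is infeasible, put $m(r)=\infty$. The p-centdian value is the minimum of $g(r)=r+m(r)$. The minimizers of $g$ are the values $C(X)$ of the optimal sets $X$, so by compactness there is a smallest minimizer $r^*$.

Root the tree. By adding weightless nodes and edges of length zero, we may assume that every nonleaf has two children and that only leaves, called *customers*, carry weights. The size remains $O(n)$. Let $T_z$ be the subtree rooted at $z$. Let $\delta(x)$ be the *depth* of $x$, that is, its distance from the root. For a set $K$ of nodes, $w(K)$ is its total $w$-weight.

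An *r-plan* is a partition of $V$ into at most $p$ connected *clusters* $K$, each with a server $x_K$ such that $u_vd(v,x_K)\le r$ for all $v\in K$. Its cost is $\sum_K\sum_{v\in K}w_vd(v,x_K)$. Assigning nodes to nearest servers, with ties broken by a fixed order of the servers, gives connected clusters. Hence $m(r)$ is the least cost of an r-plan.

Projecting a server onto the subtree spanned by its cluster increases none of its distances to the cluster. Call a plan *canonical* if each server has least depth among the cheapest feasible locations in that subtree. Whenever $m(r)$ is finite, some optimal r-plan is canonical.

### 2.1. A Smaller Finite Dominating Set

A node $v\in K$ is *tight* if $u_v>0$ and $u_vd(v,x_K)=r$. The *branches* of a path $P$ between two nodes are the components left when the nodes of $P$ are deleted.

**Lemma 2.1.** *In a canonical r-plan, suppose that $x_K$ is interior to the edge joining $z$ to its father. Then one of the following holds:*

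*(i) $K\cap T_z$ contains a tight node.*

*(ii) $K-T_z$ contains a tight node. Moreover, if $P$ is any path in $K-T_z$ and $B$ is its branch containing $T_z$, then at most $p-1$ other branches of $P$ have weight at least $w(B)$.*

**Proof.** Suppose that (i) fails. A small upward move of $x_K$ is then feasible. Since the plan is canonical, this move strictly increases the cost, so

$$w(K\cap T_z)>w(K-T_z).$$

A small downward move therefore lowers the cost and must be infeasible. This gives a tight node in $K-T_z$.

Let $B'\ne B$ be a branch of $P$. If $B'\subseteq K$, then $w(B')\le w(K-T_z)<w(B)$. Otherwise $B'$ meets another cluster. That cluster is connected and avoids $P$, so it lies in $B'$. At most $p-1$ branches are of this second kind. ∎

For each path, designate its $p$ heaviest branches as *leading*, breaking ties arbitrarily. If there are fewer than $p$ branches, all are leading. For each node $v$, let $D_v$ consist of the following affine functions of $r$:

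1. The constants $d(v,y)$, for $y\in V$.
2. The functions $d(v,y)-r/u_y$, for $u_y>0$.
3. The functions $d(v,k)-d(y,k)+r/u_y$, for $u_y>0$, where $k$ is the highest node of $P(v,y)$ or a node at which a leading branch is attached to $P(v,y)$.

Then $|D_v|=O(pn)$. Linear time selection on each path constructs all these sets in $O(n^3)$ time.

**Lemma 2.2.** *Let $K$ be a cluster of a canonical $r_0$-plan. For $r$ near $r_0$, there is a point $x_K(r)$, with $x_K(r_0)=x_K$, such that $r\mapsto d(v,x_K(r))$ belongs to $D_v$ for every $v\in K$. This point is constant if $x_K$ is a node, and otherwise stays inside the edge containing $x_K$.*

**Proof.** If $x_K$ is a node, use functions of type 1. Otherwise take the tight node $y$ supplied by Lemma 2.1, and move the server along its edge so that its distance from $y$ is $r/u_y$.

If the edge separates $v$ from $y$, the distance to $v$ has type 2. If it does not, the distance is $d(v,k)-d(y,k)+r/u_y$, where $k$ is the node at which the route to the server leaves $P(v,y)$. In case (i), $k$ is the highest node of this path. In case (ii), the route enters a leading branch at $k$. ∎

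**Theorem 2.3.** *Let $R$ be the set of nonnegative numbers that are the unique solution of an equation $r=u_v\lambda(r)$, with $v\in V$ and $\lambda\in D_v$. Then $|R|=O(pn^2)$ and $r^*\in R$.*

**Proof.** The size bound is immediate, and $0\in R$. Suppose that $r^*\notin R$. Take a canonical optimal $r^*$-plan and move its servers as in Lemma 2.2. Each constraint becomes $u_v\lambda(r)\le r$ for some $\lambda\in D_v$. Since $r^*\notin R$, it is either strict at $r^*$ or an identity. We thus have an r-plan for every $r$ in an open interval around $r^*$.

The sum of $r$ and the cost of this plan is affine in $r$. It is at least $g(r^*)$, with equality at $r^*$, so it is constant. Hence $g$ has a minimizer smaller than $r^*$, a contradiction. ∎

## 3. SOLVING THE r-RESTRICTED PROBLEM FOR GENERAL p

We first write a leaves-to-root recursion, of the kind used in [15, 16], in a form that serves both of our algorithms. Fix $r$.

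A *table* $X=(X^0,\ldots,X^p)$ is a sequence of functions from $\mathbb R$ to $\mathbb R\cup\{\infty\}$. The superscript counts servers. Define, pointwise,

$$(X\oplus Y)^j=\min\{X^j,Y^j\},\qquad (X\otimes Y)^j=\min_{0\le i\le j}\{X^i+Y^{j-i}\}.$$

Composition with a map acts on each component and takes precedence over these operations.

Let $Q_z^j$ be the optimal value of the r-restricted $j$-median problem on $T_z$, regarded as a constant function, with $Q_z^0=\infty$. At the root, $Q_z^p=m(r)$.

For a node $z$ with father $k$, the table $S_z$ places one server on the edge above $z$. Thus $S_z^1(t)=0$ for $\delta(k)\le t\le\delta(z)$, and all other values of $S_z$ are infinite.

A server has *apparent depth* $s$ for $T_z$ if its distance from every $y\in T_z$ is $\delta(y)-s$. On the edge above $z$, apparent depth equals depth. If $z$ has children $a,b$, a server of depth $t$ in $T_a$, or on the edge above $a$, has apparent depth

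$$\sigma_z(t)=2\delta(z)-t$$

for $T_b$.

We use three tables of costs for $T_z$:

- In $F_z(s)$, an additional server of apparent depth $s$ is available and is not counted.
- In $Y_z(t)$, the server of $z$ has depth $t$, lies in $T_z$, and is counted.
- In $\Gamma_z(t)$, this counted server may also lie on the edge above $z$.

Formally, at a leaf put $F_z^0(s)=w_z(\delta(z)-s)$ if $u_z(\delta(z)-s)\le r$, and $F_z^0(s)=\infty$ otherwise. Also put $F_z^j=0$ for $j\ge1$, and $\Gamma_z=S_z\otimes F_z$. At a node with children $a,b$, put

$$\begin{aligned}
F_z&=Q_z\oplus(F_a\otimes F_b),\\
Y_z&=(\Gamma_a\otimes F_b\circ\sigma_z)\oplus(\Gamma_b\otimes F_a\circ\sigma_z),\\
\Gamma_z&=(S_z\otimes F_z)\oplus Y_z.
\end{aligned}\tag{1}$$

Only $Y_z$ is needed at the root. For every nonleaf $z$,

$$Q_z^q=\min\{Y_z^j(t)\mid j\le q,\ t\in\mathbb R\}.\tag{2}$$

To verify (2), expand $Y_z^j(t)$ by (1) into a minimum of sums, which we call *terms*. A finite term selects a server $x$ of depth $t$, together with disjoint subtrees that are served separately at costs given by $Q$. It charges every other customer for its exact distance to $x$, subject to the restriction. It is therefore the cost of a feasible assignment to at most $j$ servers.

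Conversely, take a canonical optimal plan for $T_z$, and let $K$ be the cluster of $z$. Each maximal rooted subtree of $T_z$ disjoint from $K$ is a union of clusters. Selecting $x_K$ and these subtrees, with their numbers of clusters, gives a term whose value is at most the cost of the plan. We call it the *term of $K$*.

### 3.1. An $O(p^2n^2)$ Algorithm

For a node $z$ with father $k$, define the set of affine functions

$$\Lambda_z=\{\delta(k)\pm\lambda\mid\lambda\in D_k\}.$$

The algorithm evaluates (1) and (2) from the leaves upward. It keeps entries of $F_z$ and $\Gamma_z$ only for arguments in $\Lambda_z$, evaluated at the given $r$. It keeps entries of $Y_z$ only for arguments in $\Lambda_a=\Lambda_b$. At $z$, it keeps only components $j\le\min\{p,|T_z|+1\}$. Missing entries are treated as infinite.

Arguments on the two sides of (1) are matched as affine functions. The matching is therefore independent of $r$, and is computed once by sorting.

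Omitting entries cannot lower the result. To see that it does not raise it, take a canonical optimal plan for $T$ and move its servers as in Lemma 2.2. Consider a node $z$ whose father $k$ belongs to a cluster $K$. If the server lies in the direction of $z$, the argument at $z$ in the term of $K$ is $\delta(k)+d(k,x_K(r))$. Otherwise it is $\delta(k)-d(k,x_K(r))$. Both belong to $\Lambda_z$.

The relations between these arguments in (1) hold throughout the motion, so they are identities of affine functions. The term of every cluster is thus retained. Induction over the clusters, from the bottom upward, shows that the algorithm returns $m(r)$.

### 3.2. Complexity of the Algorithm

At a node with children $a,b$, there are $O(pn)$ arguments. Each takes $O(\min\{p,|T_a|\}\min\{p,|T_b|\})$ time.

As in [15], these products sum to $O(pn)$. Indeed, number the nodes in symmetric order. The product counts pairs consisting of one of the last $p$ nodes of the left subtree and one of the first $p$ nodes of the right subtree. Their numbers differ by at most $2p$, and no pair is counted twice.

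Thus each value $m(r)$ takes $O(p^2n^2)$ time, after $O(n^3+pn^2\log n)$ preprocessing. Backtracking recovers the servers. Together with Theorem 2.3, this proves the following result.

**Theorem 3.1.** *For every $1\le p\le n$, the p-centdian problem on a tree can be solved in $O(p^3n^4)$ time.*

## 4. A NEAR-CUBIC ALGORITHM FOR FIXED p

In this section $p$ is fixed, and implied constants may depend on it. We compute $m(r)$ in nearly linear time by storing whole piecewise linear functions on a balanced decomposition of the tree. This general approach comes from Shah and Farach-Colton [12] and Benkoczi and Bhattacharya [2].

The additional difficulty here is that the restriction can create quadratically many candidate server locations. Lemma 2.1 allows us to avoid listing them.

For each customer $v$ with $u_v>0$, make the point at distance $r/u_v$ above $v$ a node, if that point exists. Add weightless leaves to keep two children at every nonleaf. The tree still has $O(n)$ nodes, and case (i) of Lemma 2.1 can no longer occur.

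### 4.1. Sums of Piecewise Linear Functions

A *segment* is a function that is affine on a compact interval, possibly a single point, and infinite elsewhere. We represent a function as the minimum of a list of segments. All depths and apparent depths lie in $[-\Delta,\Delta]$, where $\Delta$ is the total edge length. We restrict the tables $Q_z$ and the leaf tables to this interval.

We use a standard fact about lower envelopes [13]. For $k\ge2$ segments, the line can be divided, in $O(k\log^2k)$ time, into $O(k\log k)$ points and open intervals on which their minimum is affine or infinite. Overlaying two such envelopes represents their sum by $O(k\log k)$ segments, where $k$ is the total length of the two lists. The open pieces may be closed because the original segments are closed.

The next lemma allows a large function to be shared by many sums. Its proof adapts the hull tree of Overmars and van Leeuwen [11] and uses parametric search [8].

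**Lemma 4.1.** *Suppose that each vertex of a rooted forest carries a function, and that the total number of vertices and segments is $N$. In $O(N\log^4N)$ time one can find, for every vertex, the minimum of the sum of the functions on its path to the root.*

**Proof.** Let $t_1<t_2<\cdots$ be all segment endpoints. Each finite minimum is attained at one of them. Build a balanced binary search tree on these numbers. Give each of its nodes a *tag*, which is an affine function or $\infty$ and is initially zero. The current value at $t_i$ is the sum of the tags on its search path, evaluated at $t_i$.

For a search node $h$, let $\mu_h(\alpha)$ be the minimum, over leaves $t_i$ below $h$, of $\alpha t_i$ plus the tags from $h$ down to $t_i$. Suppose that the left and right children $h',h''$ both have finite functions $\mu$. Every slope of $\mu_{h'}$ is smaller than every slope of $\mu_{h''}$. Their difference is therefore strictly decreasing and has a unique zero $\alpha_h$, which we store. If a child has an infinite function, we record that fact instead.

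One descent evaluates $\mu_h(\alpha)$ in $O(\log N)$ time. At each node, add the slope of its tag to $\alpha$, and compare the result with the stored zero to choose a child.

To compute $\alpha_h$ from the data below $h$, simulate the descents from $h'$ and $h''$ at this unknown value. Each step compares $\alpha_h$ with a known number. The sign of $\mu_{h'}-\mu_{h''}$ at that number decides the comparison. The two leaves reached give a linear equation for $\alpha_h$. This takes $O(\log^2N)$ time.

Adding an affine function or $\infty$ on an interval changes $O(\log N)$ tags and stored zeros, and so takes $O(\log^3N)$ time. Now traverse the forest in depth-first order. On entering a vertex, add the pieces of its envelope and evaluate $\mu(0)$ at the search root. On leaving, undo the changes. There are $O(N\log N)$ additions in all. ∎

### 4.2. The Recursion on Blocks

We work in rounds $q=1,\ldots,p$. At the start of round $q$, all values $Q_z^j$ with $j<q$ are known. Unknown values are treated as infinite. This does not affect (2), since every term spends one server on a factor $S$.

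Decompose the tree into *heavy paths* by continuing from each nonleaf to a child with the most descendants [14]. A path to the root meets $O(\log n)$ heavy paths.

Consider a heavy path $z_0,\ldots,z_\ell$, where $z_\ell$ is a leaf, and let $y_i$ be the sibling of $z_i$. *Item $i$* consists of $z_i$, the *pendant* $T_{y_i}$, and the edges above $z_i$ and $y_i$. Build a balanced binary tree on the items $1,\ldots,\ell$. Its intervals $J=(a,b]$ are called *blocks*. A block is *terminal* if $b=\ell$.

Let $n_J$ be the number of nodes in the items of $J$. Each node belongs to $O(\log^2n)$ blocks. Hence $\sum_J n_J=O(n\log^2n)$. Likewise, the blocks inside $J$, including those in its pendants, have total size $O(n_J\log^2n)$.

A server in item $i$ has *class* $0$ if it is on the heavy path, and class $i$ otherwise. Put $\tau_0(t)=t$ and $\tau_i=\sigma_{z_{i-1}}$. A server in $J$ of class $\kappa$ and depth $t$ has apparent depth $\tau_\kappa(t)$ for $T_{z_b}$. The *retained classes* of $J$ are $0$ and the indices of its $p$ pendants of largest $w$-weight, or of all its pendants if there are fewer.

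A cluster containing $z_a$ *ends in $J$* if it omits $z_b$ or if $J$ is terminal. We keep the following tables.

| Table | Server of $z_a$ | Customers counted |
|---|---|---|
| $L_J(t)$ | in $T_{z_b}$ | pendants of $J$ |
| $B_J(s)$ | outside $T_{z_a}$ | pendants of $J$ |
| $Z_J(s)$ | outside $T_{z_a}$; its cluster ends in $J$ | all of $T_{z_a}$ |
| $H_{J,\kappa}(t)$ | in $J$, of retained class $\kappa$ | pendants of $J$ |
| $G_J(t)$ | in $J$; its cluster ends in $J$ | all of $T_{z_a}$ |

They are defined recursively, together with a version $\widehat\Gamma$ of $\Gamma$ that uses only retained classes. Put $Q_i^*=Q_{z_i}$ for $i<\ell$, and $Q_\ell^*=F_{z_\ell}$. For $J=\{i\}$, let

$$\begin{gathered}
L_J=F_{y_i}\circ\tau_i,\qquad B_J=F_{y_i},\qquad Z_J=B_J\otimes Q_i^*,\\
H_{J,0}=S_{z_i}\otimes L_J,\qquad H_{J,i}=\widehat\Gamma_{y_i},\\
G_J=\bigoplus_\kappa\,(H_{J,\kappa}\otimes Q_i^*\circ\tau_\kappa).
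\end{gathered}\tag{3}$$

If $J$ has upper half $J'$ and lower half $J''$, let

$$\begin{aligned}
L_J&=L_{J'}\otimes L_{J''},\qquad B_J=B_{J'}\otimes B_{J''},\\
Z_J&=Z_{J'}\oplus(B_{J'}\otimes Z_{J''}),\\
H_{J,\kappa}&=(H_{J',\kappa}\otimes B_{J''}\circ\tau_\kappa)\oplus(L_{J'}\otimes H_{J'',\kappa}),\\
G_J&=G_{J'}\oplus(L_{J'}\otimes G_{J''})\oplus\bigoplus_\kappa\,(H_{J',\kappa}\otimes Z_{J''}\circ\tau_\kappa).
\end{aligned}\tag{4}$$

Tables of absent or unretained classes are infinite. For terminal blocks, $B$ and $H$ are omitted, apart from their temporary use in (3). At the top of a heavy path with $\ell\ge1$, set

$$F_{z_0}=Q_{z_0}\oplus Z_{(0,\ell]},\qquad \widehat\Gamma_{z_0}=(S_{z_0}\otimes F_{z_0})\oplus G_{(0,\ell]}.\tag{5}$$

If $\ell=0$, use the leaf tables. The root needs no table $\widehat\Gamma$.

For a nonleaf $v=z_c$, let $J_1,\ldots,J_e$ be the maximal blocks in $(c,\ell]$, from top to bottom. Then $e=O(\log n)$, and each $J_i$ determines all the blocks after it. Expanding (1) gives

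$$F_v=Q_v\oplus\bigoplus_{l=1}^{e}(B_{J_1}\otimes\cdots\otimes B_{J_{l-1}}\otimes Z_{J_l}).\tag{6}$$

Servers at nodes are not covered by Lemma 2.1, so we handle them separately. For $J=(a,b]$, let $x$ be $z_a$ or a node of an item of $J$. Form the $\otimes$-product of $F_x(\delta(x))$ and the vectors $F_y(\sigma_k(\delta(x)))$. Here $k$ runs over the proper ancestors of $x$ in $T_{z_a}$, and $y$ is the child of $k$ off the path to $x$. Shift the components by one to count the server at $x$, and record their values as single-point segments at $\delta(x)$. Let $N_J$ be the table formed by these segments for all such $x$.

The path from $z_a$ to $x$ consists of $O(\log^2n)$ blocks, handled by their tables $L$, and $O(\log n)$ other edges, handled by (6). Binary search in the envelopes therefore computes $N_J$ in $O(n_J\log^3n)$ time.

**Lemma 4.2.** *For a nonleaf $v$, the value $Q_v^q$ is the minimum, over all arguments and all components $j\le q$, of the tables*

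$$L_{J_1}\otimes\cdots\otimes L_{J_{h-1}}\otimes(G_{J_h}\oplus N_{J_h}),\tag{7}$$

*for $1\le h\le e$, and*

$$L_{J_1}\otimes\cdots\otimes L_{J_{h-1}}\otimes H_{J_h,\kappa}\otimes(B_{J_{h+1}}\otimes\cdots\otimes B_{J_{l-1}}\otimes Z_{J_l})\circ\tau_\kappa,\tag{8}$$

*for $1\le h<l\le e$ and retained classes $\kappa$ of $J_h$.*

**Proof.** As in (2), every finite term is the cost of a feasible assignment. It remains to find the term of the cluster $K$ containing $v$ in a canonical optimal plan for $T_v$ with at most $q$ clusters.

Let $J_h$ contain $x_K$, with $h=1$ if $x_K=v$. If $x_K$ is a node, the term occurs in (7) through $N_{J_h}$.

Suppose that $x_K$ is interior to an edge. If all classes were retained, (3)–(5) would merely regroup the factors of (1). The term would then occur in (7) if $K$ ends in $J_h$, and in (8) if it ends in a later block $J_l$.

Suppose that this term uses $H_{J,i}$, with $i\ne0$, for a block $J=(a,b]$ on any heavy path. A singleton block retains both its classes. For a larger block, $H_{J,i}$ is used only when $K$ contains the entire path $z_a,\ldots,z_b$ and the server has class $i$. The pendants of $J$ are branches of this path. Lemma 2.1(ii), applied in $T_v$, shows that at most $p-1$ other pendants have weight at least $w(T_{y_i})$. Thus $i$ is retained, and the term survives. ∎

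### 4.3. Complexity of the Algorithm

**Lemma 4.3.** *Component $j$ of each table of a block $J$ is represented by $O(n_J\log^{3j}n)$ segments.*

**Proof.** The claim is clear for $N_J$. Component zero of $F,L,B,Z$ has at most one segment, and $Z_J^0$ has none unless $J$ is terminal. Component zero of $Q,S,H,G,\widehat\Gamma$ has none.

Let $j\ge1$ and use induction on $j$. Implement $\oplus$ by concatenating lists. In a product, form $X^j+Y^0$ by adding the sole segment of $Y^0$, if there is one, to each segment of $X^j$. Treat $X^0+Y^j$ likewise. Call the resulting segments *inherited*.

Form the sums $X^i+Y^{j-i}$ with $0<i<j$ by overlaying envelopes. Call their segments *new*, and do the same for segments supplied directly by $Q$, $S$, or a leaf. By induction, a block $J$ creates $O(n_J\log^{3j-2}n)$ new segments in component $j$. We charge (5) to the block $(0,\ell]$.

Group the tables into the families $\{F,B,Z\}$, $\{\widehat\Gamma,H,G\}$, and $\{L\}$. Within a family, each segment has at most one heir at the next step. Only two cases in (4) need checking:

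- A segment of $B_{J'}^j$ passes to $B_J^j$ only if $J$ is nonterminal, and to $Z_J^j$ only if $J$ is terminal.
- A segment of $H_{J',\kappa}^j$ passes to $H_{J,\kappa}^j$ only if $J$ is nonterminal, and to $G_J^j$ only if $J$ is terminal.

The same distinction applies in (3). The second family inherits nothing from the others, because its zero components are empty. The first family inherits only from itself. The family $\{L\}$ receives one copy of each $F_{y_i}^j$ and passes no inherited segments to another family.

The size of component $j$ at $J$ is therefore at most the number of new segments created in $J$ and the blocks inside it. Their total size is $O(n_J\log^2n)$, which gives the bound. ∎

**Theorem 4.4.** *For each fixed $p$, the r-restricted p-median problem on a tree can be solved in $O(n\log^{4p+8}n)$ time, and the p-centdian problem in $O(n^3\log^{4p+8}n)$ time.*

**Proof.** In each round, build the block tables and their envelopes. By Lemma 4.3, this takes $O(n\log^{3p+4}n)$ time.

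For every nonleaf $v$, expand (7) and (8) into ordinary sums by choosing one component of each factor, with superscripts totaling at most $q$. In (8), substitute $t=\tau_\kappa(s)$. Since $\tau_\kappa$ is its own inverse, this moves the composition to the first $h$ factors.

Read each sum from its lowest block to its highest. Merge common prefixes of these sequences, over all $v$, to obtain a rooted forest whose vertices carry the summands.

Consider a prefix ending at a block $J$. The sequence of blocks below $J$ is determined by $J$, independently of $v$. There are $O(\log^2n)$ choices for the positions of $J_h$ and $J_l$, and $O(1)$ choices for the form and class. There are $O(\log^pn)$ choices for the superscripts. Hence $J$ contributes $O(\log^{p+2}n)$ vertices, each with $O(n_J\log^{3p}n)$ segments.

The forest thus has total size $O(n\log^{4p+4}n)$. Lemma 4.1 minimizes all the sums in $O(n\log^{4p+8}n)$ time, and Lemma 4.2 gives every $Q_v^q$. After $p$ rounds we have $m(r)$. The servers are recovered by recording minimizers and the origin of each segment. Repeating the computation for the $O(n^2)$ values in $R$ solves the p-centdian problem. ∎

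## 5. A REDUCTION FROM MAX-k-SAT

In *weighted Max-$k$-SAT*, we are given any set of clauses of at most $k$ literals on $\nu$ variables, with nonnegative integer weights at most $2^\nu$. The task is to minimize the weight of the violated clauses.

For the unweighted problem, Alman et al. [1] obtain time $2^{(1-\delta_k)\nu}\,\mathrm{poly}(\nu)$, where $\delta_k>0$ depends on $k$. We know of no algorithm whose saving is independent of $k$. In view of the recent refutation of the Exponential Time Hypothesis (see [9]), we state the following result as a reduction only, and do not claim it as a lower bound.

**Theorem 5.1.** *Let $0<\varepsilon<1$. Suppose that, for every fixed $p$, the p-centdian problem on trees with all $u_v=1$ and rational data of $O(\log n)$ bits is solvable in $O(n^{3-\varepsilon})$ time. Then, for every $k$, weighted Max-$k$-SAT is solvable in $2^{(1-\varepsilon/6)\nu}\,\mathrm{poly}(\nu)$ time.*

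Fix $k$ and $c=\lceil6k/\varepsilon\rceil$. Implied constants in this section may depend on both. Pad $\nu$ to a multiple of $3c$, and put $\beta=2^{\nu/(3c)}$ and $N=\beta^c=2^{\nu/3}$.

A *program* has $O(1)$ integer variables $x$, with ranges $\{0,\ldots,D_x\}$. Its *size* is $D=\sum_x(D_x+1)$. Two of its variables, $y_1$ and $y_2$, range from $0$ to $N-1$, and we write $\rho=Ny_1+y_2$. Its objective $\Phi$ is a sum of *permitted terms* of three kinds:

- $a(x)$, for any variable $x$;
- $\rho\,b(x)$, for $x\ne y_2$;
- $\gamma xx'$, where the pairs $xx'$ form a forest on the variables other than $y_1,y_2$.

The values of $a,b$ and the coefficients $\gamma$ are arbitrary integers of $O(\nu)$ bits.

Let $\rho_1,\ldots,\rho_{2c}$ be the base-$\beta$ digits of $\rho$, most significant first. We extract them by a recursion in the spirit of the parametric shortest path constructions of Carstensen [4] and Mulmuley and Shah [10].

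**Lemma 5.2.** *Let $x\ne y_1,y_2$ be a variable, let $s\in\{1,\beta\}$, and let $1\le j\le2c$. One can attach to $x$ a tree of $O(1)$ new variables, including a neighbor $x'$ of $x$, with ranges of size $O(sD_x+\beta)$, and form a sum $\Psi\ge0$ of permitted terms with the following property. For all values of $y_1,y_2,x$, exactly one choice of the new variables gives $\Psi=0$, and this choice has $x'=sx+\rho_j$.*

**Proof.** Use induction on $j$. Let $x'$ range from $0$ to $sD_x+\beta-1$. Put $\beta_i=\beta^{2c-i}$, $h=\sum_{i<j}\beta_i\rho_i$, and

$$\psi(z)=\beta_jz(z+1)-z\bigl(2(\rho-h)+1\bigr).$$

For integer $z$, the difference $\psi(z+1)-\psi(z)=2\beta_j(z+1)-2(\rho-h)-1$ is negative when $z<\rho_j$ and positive otherwise. Thus $\psi(x'-sx)-\psi(\rho_j)$ is nonnegative and vanishes only at the required $x'$. We express it by permitted terms.

If $j\le c$, then $h$ and $\rho_j$ depend only on $y_1$. If $j>c$, then $\rho-h$ and $\rho_j$ depend only on $y_2$. In either case, $\psi(\rho_j)$ is a sum of permitted terms.

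The only terms of $\psi(x'-sx)$ that are not permitted are multiples of $y\rho_i$, with $y\in\{x,x'\}$ and $i<j$. For each, apply induction with $s=1$ to obtain a neighbor $y'$ of $y$. Replace $y\rho_i$ by $y(y'-y)$. Finally, add the sums $\Psi$ supplied by induction, multiplied by an integer exceeding the largest absolute value of the modified expression. If any of these sums is nonzero, the total is positive. Otherwise all the replacements are exact. ∎

**Lemma 5.3.** *Minimizing a program of size $D$ reduces, in $D\,\mathrm{poly}(\nu)$ time, to a p-centdian problem on a tree with $p=O(1)$, between $N$ and $O(D)$ nodes, all $u_v=1$, and rational data of $O(\nu)$ bits.*

**Proof.** We first pass to real variables in $[-\Lambda,\Lambda]$, where $\Lambda=N^2D$. For each program variable $x$, introduce $\xi_x$. Its *intended value* is $N^2x$, except that $\xi_{y_1}=2Ny_1+N$ and $\xi_{y_2}=y_2$. For each $x\ne y_2$, also introduce two *copies* $\eta_x,\eta'_x$, with intended value $\rho$.

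We construct a continuous piecewise linear function $\widetilde\Phi$ that equals $\Phi$ at intended values. It is a sum of functions of single variables $\xi_x$ and concave functions of sums or differences of two variables. Each summand has $O(D)$ pieces.

- For $a(x)$, interpolate linearly.
- Up to functions of single variables, $\gamma xx'$ equals $-\frac{|\gamma|}{2}(x-\operatorname{sgn}(\gamma)x')^2$. Interpolate this concave function.
- For $\rho b(x)$, write $b=b_1-b_2$ with $b_1,b_2$ nonincreasing. The values of $\xi_x+\rho$ for different values of $x$ lie in disjoint intervals, ordered as $x$ is. The same holds for $\xi_x-\rho$. Choose concave functions $\phi_1,\phi_2$ with slopes $b_1(x),b_2(x)$ on the respective intervals. At intended values, $\phi_1(\xi_x+\eta_x)+\phi_2(\xi_x-\eta'_x)$ equals $\rho b(x)$ plus a function of $x$, which we subtract.

Define

$$\Theta=\max\Bigl\{\max_\eta\eta,\ \max_{0\le i<N}\min\{\xi_{y_2}+Ni,\ \xi_{y_1}-Ni\}\Bigr\},$$

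where $\eta$ runs over the copies and $i$ over integers. At intended values of the $\xi_x$, the second inner maximum is $\rho$, attained at $i=y_1$. Let $\mu$ be the number of copies, and let $I_x$ be the set of intended values of $\xi_x$. Consider

$$\Theta-\frac1{2\mu}\sum_\eta\eta-\frac{\xi_{y_1}-N}{4}-\frac{\xi_{y_2}}2+\alpha\widetilde\Phi+K\sum_x\operatorname{dist}(\xi_x,I_x).\tag{9}$$

Choose $\alpha>0$ so that $\alpha\widetilde\Phi$ has Lipschitz constant less than $1/(2\mu)$ in each copy. Choose $K$ larger than the Lipschitz constant of the other terms in each $\xi_x$. At a minimizer, every $\xi_x$ then belongs to $I_x$.

For such values, $\Theta-\rho$ is at least the average of the numbers $\max\{\eta-\rho,0\}$. The first four terms of (9) therefore total at least $\sum_\eta|\eta-\rho|/(2\mu)$, and they total zero when all copies equal $\rho$. Hence the minimum of (9) is $\alpha\min\Phi$.

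Split each function of a single variable $\xi_x$ into a convex part and a concave part $\phi$. Replace the latter by $\phi(\xi_x-\zeta)+K'|\zeta|$, where $\zeta$ is a new variable and $K'$ exceeds the Lipschitz constant of $\phi$. This preserves the minimum. All functions of single variables are now convex. The pairs occurring in concave terms, together with $\xi_{y_1}\xi_{y_2}$, form a forest.

We now build the tree. Let $p$ be the number of real variables, and put $L=4p\Lambda$. Represent each variable by a path $[-\Lambda,\Lambda]$, called its *zone*. Assume for the moment that each zone contains one server, whose coordinate is the value of the variable.

For a concave term with argument $\xi-\theta\xi'$, where $\theta=\pm1$, join the end $-\Lambda$ of the first zone to the end $-\theta\Lambda$ of the second by a path of length $2L$. A node at offset $e$ from its midpoint, toward the second zone, has service distance

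$$L+\Lambda+\tfrac12(\xi+\theta\xi')-\tfrac12|\xi-\theta\xi'+2e|.$$

Nonnegative $w$-weights on such nodes, with $|e|\le\Lambda$, realize the concave term up to affine terms. Weighted nodes inside a zone realize any convex piecewise linear function of its variable up to a constant. In particular, weights at the two ends cancel the unwanted linear terms.

Join the ends $-\Lambda$ of the zones of $\xi_{y_2}$ and $\xi_{y_1}$ by a path of length $4L$. Place nodes at offsets $Ni$ from its midpoint, toward the latter zone, for $0\le i<N$. Attach a leaf by an edge of length $2L$ to the end $-\Lambda$ of each copy's zone. These nodes have $w$-weight zero. Connect any remaining components by edges of length $2L$ between zones.

With all $u_v=1$, we have $C(X)=2L+\Lambda+\Theta$, since all other nodes are within $L+2\Lambda\le2L$ of a server. Thus $C(X)+M(X)$ equals the real objective plus a known constant.

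It remains to force one server into each zone. Add a large $w$-weight $\Omega$ at both ends of every zone. With one server in each zone, these weights contribute $2p\Lambda\Omega$. If some zone has no server within $L/2$, they contribute at least $4p\Lambda\Omega$, which is not optimal for large $\Omega$.

Otherwise each zone has its own nearby server, because the zones are at least $2L$ apart. If this server is at distance $e$ from the zone, the two end weights contribute $\Omega(2\Lambda+2e)$. For large $\Omega$, moving all servers into their zones therefore improves any solution in which some $e$ is positive. All the constants can be chosen with $O(\nu)$ bits. ∎

**Proof of Theorem 5.1.** Encode two thirds of the Boolean variables by the digits of $\rho$, and the rest by a variable $x_0\in\{0,\ldots,N-1\}$. For each $k$-tuple $(j_1,\ldots,j_k)$ of digit positions, use Lemma 5.2 to attach to $x_0$ a chain with

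$$x_i=\beta x_{i-1}+\rho_{j_i},\qquad i=1,\ldots,k.$$

The last variable determines $x_0$ and these $k$ digits.

Assign each clause to a chain that determines all its variables. Let $a(x_k)$ be the violated weight among the clauses assigned to that chain. Add these terms to the sums $\Psi$, each multiplied by one more than the total clause weight. The minimum of the resulting program is the least violated weight.

The program has size $O(N\beta^k)=O(N^{1+k/c})$. Apply Lemma 5.3 and the assumed algorithm. Since $(1+k/c)(3-\varepsilon)\le3-\varepsilon/2$ and $N=2^{\nu/3}$, the stated bound follows. ∎

## 6. FINAL REMARKS

When all center weights equal one, a dominating set of size $O(n^2)$ is given in [16, Section 5]. Using it with the algorithm of Section 3 lowers the bound for that case from $O(pn^5)$ to $O(p^2n^4)$.

Our results leave two ranges unimproved. For $p\le3$, the $O(n^p)$ algorithm of [16] is faster than ours. When $p$ is proportional to $n$, the bounds $O(p^3n^4)$ and $O(pn^6)$ have the same order.

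The preprocessing in Section 2 already takes only $O(n^3)$ time for every $p$, by linear time selection [3]. We do not know whether the whole problem can be solved in $p^{O(1)}n^{3+o(1)}$ time.
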